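# Link Functions and the Curse of Dimensionality in Binary Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how small a departure from constant coefficients can be detected in the binary varying-coefficient model of Cai, Fan and Li (2000). The coefficients have Hölder smoothness $s$ in a $d$-dimensional index. The unknown design density is bounded above and below and has smoothness $\alpha\ge0$ in the index. We assume an intercept, bounded continuous covariates, bounded coefficients whose slope vector stays away from zero, and an inverse link that is an analytic distribution function with positive density. The minimax separation rate in $L_2$ is shown to be $n^{-2t/(4t+d)}$. Here $t=s$ for the probit and Pearson type IV links, which include all Student links, and $t=\max\{s,\min(\alpha,d/4)\}$ for every other link. Thus, when $s<d/4$, the classical testing rate cannot be improved for the probit, whereas the logit with a smooth design admits the rate $n^{-1/4}$ in every dimension. In the same range of $s$, an average slope is root-$n$ estimable under the logit if and only if $s+\alpha\ge d/2$. Under the probit it is not, even when the design is known.

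**Key Words:** Goodness-of-fit; Logistic regression; Minimax lower bound; Pearson curves; Probit; Root-$n$ estimation.

## 1 Introduction

The varying-coefficient models of Hastie and Tibshirani (1993) keep a linear predictor but let its coefficients depend on an index. For a binary response with link $g$ and inverse link $F=g^{-1}$, the model is

$$P(Y=1\mid U=u,X=x)=F\{x^Ta(u)\},\qquad u\in[0,1]^d,\quad x=(1,x_2,\dots,x_p)^T. \tag{1.1}$$

Cai, Fan and Li (2000) estimated $a(\cdot)$ by local likelihood and proposed a likelihood ratio test of

$$H_0:\ a(\cdot)\text{ is constant}. \tag{1.2}$$

They worked with a scalar index and cautioned that a multivariate index brings back the curse of dimensionality. We ask whether this difficulty belongs to local smoothing or to the problem itself.

Existing theory points to the problem itself. Against alternatives of smoothness $s$, the classical separation rate is

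$$r_n(s)=n^{-2s/(4s+d)}$$

(Ingster 1993; Ingster and Sapatinas 2009). Fan, Zhang and Zhang (2001) showed that generalized likelihood ratio tests attain the corresponding rate $n^{-4/9}$ for $s=2$ and $d=1$. If the response variance is known, excess dispersion reveals departures of size $n^{-1/4}$, which is smaller than $r_n(s)$ when $s<d/4$ (Cox 1983; Baraud 2002; Guerre and Lavergne 2002). A Bernoulli variable, however, cannot be overdispersed. In nonparametric binary regression the rate is $r_n(s)$ (Mukherjee and Sen 2018). Aronow and Lopatto (2026) proved that this holds for every $s>0$ with no smoothness of the design density.

Model (1.1) contains a further source of information. Suppose that $U$ is independent of $X$ and that $a(U)$ varies slightly, with mean $\bar a$ and covariance $V$. Then

$$P(Y=1\mid X=x)\approx F(x^T\bar a)+\tfrac12F''(x^T\bar a)\,x^TVx. \tag{1.3}$$

The last term can be sought without smoothing in $u$. It may be masked in two ways: by a change in $\bar a$, or by dependence between $U$ and $X$.

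Under the conditions of §2, we determine exactly when each kind of masking occurs. The first is possible only for normal and Pearson type IV links. The second depends on the smoothness $\alpha$ of the design. Together they give the minimax rate for every link in our class and every $s$, $\alpha$ and $d$. The rate $r_n(s)$ can be improved if and only if the link lies outside these two families and $s<\min(\alpha,d/4)$. We also show that for the logit link, with a known or sufficiently smooth design, integral functionals of $a(\cdot)$ are root-$n$ estimable below the usual threshold $s=d/4$ of Bickel and Ritov (1988) and Birgé and Massart (1995).

Several ingredients are borrowed. Expansion (1.3) underlies the heterogeneity tests of Chesher (1984) and McFadden and Train (2000). Linear independence of derivatives is the strong identifiability of Chen (1995), which Do, Do and Nguyen (2022) studied for finite mixtures of regressions. That a normal random intercept only rescales a probit is classical (Yatchew and Griliches 1985). Our identity for type IV laws extends the mean value property of the Cauchy family (see McCullagh 1996). Higher derivatives were used to remove nuisance bias by Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024). Mackey, Syrgkanis and Zadik (2018) did the same and met a Gaussian obstruction in the law of a covariate. Our correction for the unknown design and the proof of Theorem 2(b) adapt ideas of Robins et al. (2008, 2009). That an ancillary design can affect attainable rates was stressed by Robins and Ritov (1997). To our knowledge, the classification of links by minimax rate, the rate formula and the estimation results for model (1.1) are new.

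The procedures and theorems are given in §2 and illustrated in §3. Regularity conditions and proofs are collected in the Appendix.

## 2 Inference Procedures

We observe $n$ independent copies of $(U,X,Y)$, with $d\ge1$ and $p\ge2$ fixed. Conditions (1)–(4) of the Appendix require the following. The function $F$ is an analytic distribution function with $F'>0$. The function $a(\cdot)$ is $s$-smooth and takes values in a ball $\Theta$ on which the slope vector does not vanish. The covariates $(X_2,\dots,X_p)$ have compact support with nonempty interior. The design density $f(u,x)$, taken with respect to $du\times\nu(dx)$, is bounded above and below and is $\alpha$-smooth in $u$. The procedures may depend on $s$, $\alpha$ and $\Theta$.

### 2.1 Exceptional links

Call the link *exceptional* if $F(\eta)=F_0\{(\eta-\mu)/\sigma\}$ for some $\mu$ and $\sigma>0$, where $F_0$ is either standard normal or has the Pearson type IV density

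$$F_0'(z)\propto(1+z^2)^{-m}\exp(\beta\arctan z),\qquad m>1/2,\quad \beta\in\mathbb R. \tag{2.1}$$

Taking $\beta=0$ gives the Student links, including the Cauchy link.

For an integer $q\ge2$ and $b\in\Theta$, define the vector

$$\Phi_b(x)=\big(x^\gamma F^{(|\gamma|)}(x^Tb)\big)_{1\le|\gamma|\le q},$$

where $\gamma$ ranges over multi-indices with $p$ components. Taylor's theorem gives

$$F\{x^T(b+\delta)\}-F(x^Tb)=\Phi_b(x)^T\theta+O(|\delta|^{q+1}),\qquad \theta=(\delta^\gamma/\gamma!)_{1\le|\gamma|\le q}. \tag{2.2}$$

The residuals from an initial fit therefore follow an approximate linear varying-coefficient model with regressors $\Phi_b$. In that model $|\delta|^2$ is a *linear* function of the coefficient $\theta$. Lemma 1 shows that for $q=2$ the regressors are linearly independent unless the link is exceptional.

### 2.2 Two statistics

Split the sample into a fixed number of blocks of equal size, discarding any remainder. Write $\mathbb P_0,\mathbb P_*,\mathbb P_1,\mathbb P_2,\dots$ for averages over distinct blocks. All bandwidths are powers of $1/2$. Partition $[0,1]^d$ into cubes of side $h$. Let $\Pi_h$ be the $L_2(du)$ projection onto piecewise polynomials of degree at most $\lceil\max(s,\alpha)\rceil$, and let $K_h(u,u')$ be its kernel.

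For a cube $Q$, let $\hat b_Q$ be a measurable minimizer over $\Theta$ of the norm of

$$G_Q(b)=\mathbb P_0\big[1(U\in Q)\,X\{Y-F(X^Tb)\}\big].$$

Put $h_1\asymp n^{-1/(2\alpha+d)}$. For testing, the initial estimate $b(\cdot)$ is the constant $\hat b_{[0,1]^d}$. For estimation, it equals $\hat b_Q$ on each cube $Q$ of side $h_1$. In both cases write

$$\delta(u)=a(u)-b(u),\qquad R=Y-F\{X^Tb(U)\},\qquad \Phi=\Phi_{b(U)}(X),$$

and define $\theta(u)$ from $\delta(u)$ as in (2.2).

The first statistic is a conventional smoothing statistic,

$$T=\int\hat v_1(u)^T\hat v_2(u)\,du,\qquad \hat v_l(u)=\mathbb P_l\{K_{h_0}(u,U)XR\},\qquad h_0\asymp n^{-2/(4s+d)}.$$

The second estimates $\int\ell(u)^T\theta(u)\,du$, where $\ell(u)$ is a given bounded function of $b(u)$. The ideal weight is $M(u)^{-1}\ell(u)$, with

$$M(u)=\int\Phi_{b(u)}(x)\Phi_{b(u)}(x)^Tf(u,x)\,\nu(dx).$$

When $f$ is unknown and $\alpha>0$, we start from a pilot estimate of $M$ and make $J$ Newton-type corrections at a smaller bandwidth $h\le h_1$. Define

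$$\hat M(u)=\mathbb P_*\{K_{h_1}(u,U)\Phi\Phi^T\},\qquad M_l(u)=\mathbb P_l\{K_h(u,U)\Phi\Phi^T\},$$

$$w_0=\hat M^{-1}\ell,\qquad w_l=w_{l-1}+\hat M^{-1}(\ell-M_lw_{l-1}),\quad l=1,\dots,J. \tag{2.3}$$

The *curvature statistic* is

$$S=\mathbb P_{J+1}\{w_J(U)^T\Phi R\},$$

with $S=0$ if $\hat M$ is singular somewhere. When $f$ is known, we replace $w_J$ by $M^{-1}\ell$, use polynomials of degree $\lceil s\rceil$, and take $h_1\asymp n^{-1/(2d)}$.

### 2.3 Hypothesis testing

Measure departures from (1.2) by $D(a)=\inf_{b\in\mathbb R^p}\|a-b\|_2$, where the norm is that of $L_2(du)$. Let $\mathcal R_n(\rho)$ be the infimum, over all tests, of the maximal type I error plus the maximal type II error against $D(a)\ge\rho$. Both maxima run over all $(a,f)$ allowed by the conditions. We call $\rho_n$ the minimax separation rate if

$$\lim_{c\to0}\liminf_{n\to\infty}\mathcal R_n(c\rho_n)=1\quad\text{and}\quad\lim_{H\to\infty}\limsup_{n\to\infty}\mathcal R_n(H\rho_n)=0.$$

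**Theorem 1.** *Under Conditions (1)–(4), with $s>0$ and $\alpha\ge0$, the minimax separation rate is $r_n(t)=n^{-2t/(4t+d)}$, where*

$$t=\begin{cases}s,&\text{if the link is exceptional},\\ \max\{s,\min(\alpha,d/4)\},&\text{otherwise}.\end{cases} \tag{2.4}$$

*If $f$ is any known density satisfying Condition (3), then Condition (4) can be dropped and (2.4) holds with $\alpha=\infty$.*

When $t=s$, an optimal test rejects if $T>Hr_n(s)^2$. When $t>s$, it also rejects if $S>Hr_n(t)^2$, where $S$ is computed with $q=2$, $J=1$, $h\asymp n^{-2/(4t+d)}$ and $\ell^T\theta=|\delta|^2$.

For a nonexceptional link and $s<\alpha<d/4$, the rate is $r_n(\alpha)$. It is then set by the smoothness of the design, which the hypothesis does not mention, and is unaffected by the smoothness of the coefficients under test.

The restriction to nonzero slope vectors matters. If $\Theta$ has an interior point at which all slopes vanish, the rate is $r_n(s)$ for every link (see the remark after the proof of Theorem 1). This is in effect the setting of the earlier lower bounds for binary regression. Thus the attainable power depends on the null coefficients, although by the Wilks phenomenon the limiting null distribution of the likelihood ratio statistic does not.

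### 2.4 Estimation of average coefficients

Next consider $\int\psi\{a(u)\}\,du$ for an infinitely differentiable function $\psi$. Such integrals include the average slope $\bar a_2=\int a_2(u)\,du$, and they determine $D(a)^2=\int|a|^2-|\int a|^2$. We use the estimator

$$\int\psi\{b(u)\}\,du+S,\qquad \ell(u)=\big(\partial^\gamma\psi\{b(u)\}\big)_{1\le|\gamma|\le q},\qquad h\asymp n^{-1/d}. \tag{2.5}$$

Say that $\bar a_2$ *cannot be estimated faster than* $\rho_n$ if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\hat a}\ \sup_{a,f}P(|\hat a-\bar a_2|\ge c\rho_n)\ge1/4.$$

**Theorem 2.** *Assume Conditions (1)–(4) and $0<s<d/4$.*

*(a) For an exceptional link, $\bar a_2$ cannot be estimated faster than $n^{-4s/(4s+d)}$, even if $f$ is known.*

*(b) For any link, if $f$ is unknown and $s+\alpha<d/2$, then $\bar a_2$ cannot be estimated faster than $n^{-2(s+\alpha)/(2s+2\alpha+d)}$.*

*(c) For the logit and complementary log-log links, suppose that $s+\alpha\ge d/2$ or that $f$ is known. Then (2.5), with sufficiently large fixed $q$ and $J$, has error $O_p(n^{-1/2})$ uniformly over the model.*

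Both lower bounds exceed $n^{-1/2}$ by a power of $n$. For $s<d/4$, the theorem therefore settles whether $\bar a_2$ is root-$n$ estimable under the logit, complementary log-log and exceptional links. We do not claim that the rates in (a) and (b) are always attainable.

## 3 Examples

**Example 1.** For twice differentiable coefficients and a scalar index, as in Cai, Fan and Li (2000), Theorem 1 gives $n^{-4/9}$ for every link. Neither curvature nor knowledge of the design improves this rate. For $s=2$, an improvement first becomes possible at $d=9$.

**Example 2.** Take Lipschitz coefficients and $d=12$. Table 1 lists the conclusions. In the probit and Student rows, the average slope cannot be estimated faster than $n^{-1/4}$.

Table 1. Separation rates and root-$n$ estimability for $s=1$ and $d=12$

| Link | $\alpha\le1$ | $\alpha=2$ | $\alpha\ge3$ | Root-$n$ estimation of $\bar a_2$ |
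|---|---|---|---|---|
| Logit | $n^{-1/8}$ | $n^{-1/5}$ | $n^{-1/4}$ | if and only if $\alpha\ge5$ |
| Complementary log-log | $n^{-1/8}$ | $n^{-1/5}$ | $n^{-1/4}$ | if and only if $\alpha\ge5$ |
| Probit | $n^{-1/8}$ | $n^{-1/8}$ | $n^{-1/8}$ | never |
| Student | $n^{-1/8}$ | $n^{-1/8}$ | $n^{-1/8}$ | never |

These are statements about rates. The logistic law is close to a rescaled Student law, so $M(u)$ may be poorly conditioned, and we make no claim about performance in moderate samples.

## Appendix: Proofs

For $r>0$ put $k=\lceil r\rceil-1$. Let $|v|_r$ be the largest of the suprema of the partial derivatives of $v$ of orders $1,\dots,k$ and the $(r-k)$-Hölder constants of those of order $k$. Put $|v|_0=0$. Fix $L>1$, and let $e_j$ be the $j$th unit vector.

**Conditions:**

(1) $F$ is a real-analytic distribution function on $\mathbb R$ with $F'>0$.

(2) The function $a$ maps $[0,1]^d$ into $\Theta$ and $|a|_s\le L$. Here $\Theta\subset\mathbb R^p$ is a fixed closed ball of positive radius that contains no multiple of $e_1$.

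(3) $(U,X)$ has density $f$ with respect to $du\times\nu$, and $L^{-1}\le f\le L$. Here $\nu$ is a fixed probability distribution under which $x_1=1$ and $(x_2,\dots,x_p)$ has compact support with nonempty interior.

(4) $|f(\cdot,x)|_\alpha\le L$ for every $x$.

Throughout, $n$ is large, $x$ lies in the support of $\nu$, and $c,C$ are positive constants free of $n$, $a$ and $f$. All $O_p$ terms and probability limits are uniform in $(a,f)$.

We use two standard properties of piecewise polynomial projection. First, $|K_h|\le Ch^{-d}$, and $K_h$ vanishes unless its arguments share a cube. Second, $\|v-\Pi_hv\|_\infty\le Ch^r$ if $|v|_r\le C$ on each cube and $r>0$ does not exceed the polynomial degree.

**Lemma 1.** *Suppose that either $q=2$ and the link is not exceptional, or $q$ is arbitrary and the link is the logit or complementary log-log. Then the eigenvalues of $\int\Phi_b\Phi_b^T\,d\nu$ lie in $[c,C]$ for all $b\in\Theta$.*

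**Proof.** By continuity and compactness, it suffices to prove linear independence for each $b$. A nontrivial linear relation has the form

$$\sum_{k=1}^qP_k(x_2,\dots,x_p)F^{(k)}(x^Tb)=0,$$

where the polynomials $P_k$ have degree at most $k$ and are not all zero. It holds on the support of $\nu$ by continuity, and hence on $\mathbb R^{p-1}$ by analyticity. Restrict it to a line in the direction $(b_2,\dots,b_p)\ne0$ through a point where some $P_k\neq0$. Parametrizing the line by $\eta=x^Tb$ gives

$$\sum_{k=1}^qp_k(\eta)F^{(k)}(\eta)=0\quad\text{on }\mathbb R, \tag{A.1}$$

where $\deg p_k\le k$ and the $p_k$ are not all zero.

Let $q=2$. Since $F'>0$, we have $p_2\not\equiv0$, and $(\log F')'=-p_1/p_2$ has no real pole. If $p_2$ is constant or has a real root, this ratio must be a polynomial of degree at most one. Then $F'$ is the exponential of a polynomial of degree at most two, and integrability makes it normal. Otherwise $p_2$ is a quadratic without real roots. An increasing affine change of variable then puts the logarithmic derivative in the form $(\beta-2mz)/(1+z^2)$. This gives (2.1), with $m>1/2$ by integrability. In either case the link is exceptional.

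For general $q$, let $k$ be the largest index with $p_k\not\equiv0$. The logistic function is meromorphic with infinitely many simple poles. At a pole that is not a root of $p_k$, the $k$th term of (A.1) has a pole of order $k+1$, which no other term can cancel. For $F(\eta)=1-\exp(-e^\eta)$, the function $\exp(e^\eta)F^{(j)}(\eta)$ is a polynomial of degree exactly $j$ in $e^\eta$. The $k$th term therefore dominates the others as $\eta\to\infty$. So (A.1) is impossible for both links. □

**Lemma 2.** *Let the link be exceptional, let $a^\circ\in\Theta$, and let $N\ge1$ be an integer. There is a random smooth curve $\xi:[-1/2,1/2]\to\mathbb R^p$, whose derivatives of each order have deterministic bounds, such that:*

*(i) $\xi(0)=a^\circ$ and $|\xi'(0)|\ge c$;*

*(ii) $|EF\{x^T\xi(\epsilon)\}-F(x^Ta^\circ)|\le C|\epsilon|^N$ for all $x$;*

*(iii) $E\xi_2(\epsilon)=a_2^\circ\{1+c_1\epsilon^2+O(|\epsilon|^3)\}$ for some $c_1>0$.*

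**Proof.** We construct smooth random functions $A(\epsilon)$ and $B(\epsilon)$ with $A(0)=1$ and $B(0)=0$, and put

$$\xi=a^\circ+(A-1)(a^\circ-\mu e_1)+\sigma Be_1.$$

Then $\xi_2=Aa_2^\circ$, and $F(x^T\xi)=F_0(Az+B)$ with $z=(x^Ta^\circ-\mu)/\sigma$. The vectors $a^\circ-\mu e_1$ and $e_1$ are linearly independent. Hence (i) holds if $(A'(0),B'(0))$ is bounded away from zero.

In the normal case take $A=(1+\epsilon^2)^{1/2}$ and $B=\epsilon Z$. If $Z$ were standard normal, $EF_0(Az+B)$ would equal $F_0(z)$. Instead let $Z$ follow the Gauss–Hermite quadrature law with $2N$ nodes. This law has finite support, gives no mass to zero, and matches the first $4N-1$ standard normal moments. Every derivative of $F_0$ is bounded, so a Taylor expansion in $B$ gives (ii). Properties (i) and (iii) are immediate.

In case (2.1), put $\zeta=\epsilon e^{i\vartheta}$ for $\vartheta\in[0,2\pi]$, and set

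$$A=\frac{|1-\zeta|^2}{1-\epsilon^2},\qquad B=\frac{2\,\mathrm{Im}\,\zeta}{1-\epsilon^2}.$$

For $\mathrm{Re}\,v>0$ let $\chi(v)=|v|^{-2m}\exp(\beta\,\mathrm{Arg}\,v)$, so that $F_0'(z)\propto\chi(1+iz)$. With $\tau_z=(1-iz)/(1+iz)$, direct multiplication gives

$$(1-\epsilon^2)\{1+i(Az+B)\}=(1-\bar\zeta)(1+iz)(1+\tau_z\zeta).$$

The three factors on the right and their product all have positive real part, so their principal arguments add. Therefore

$$F_0'(Az+B)=(1-\epsilon^2)^{2m}\,\chi(1-\bar\zeta)\,\chi(1+\tau_z\zeta)\,F_0'(z).$$

Give $\vartheta$ the density $k_\epsilon\propto\{A\chi(1-\bar\zeta)\}^{-1}$. Since $|\tau_z|=1$, the integral $\int_0^{2\pi}\chi(1+\tau_z\epsilon e^{i\vartheta})\,d\vartheta$ does not depend on $z$. Thus $E\{AF_0'(Az+B)\}$ is proportional to $F_0'(z)$. Both are probability densities in $z$, so they are equal. Integration yields the exact identity

$$EF_0(Az+B)=F_0(z),$$

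which proves (ii).

To obtain a curve, let $\vartheta$ be the $\omega$-quantile of $k_\epsilon$, with $\omega$ uniform on $[0,1]$. Since $k_\epsilon(\vartheta)$ is positive and jointly smooth, this quantile is smooth in $(\epsilon,\omega)$ on the compact rectangle. Also $(A'(0),B'(0))=(-2\cos2\pi\omega,\,2\sin2\pi\omega)$, which gives (i). Finally,

$$2\pi k_\epsilon(\vartheta)=1-2(m-1)\epsilon\cos\vartheta-\beta\epsilon\sin\vartheta+O(\epsilon^2).$$

Hence $E\cos\vartheta=-(m-1)\epsilon+O(\epsilon^2)$ and $EA=1+2m\epsilon^2+O(|\epsilon|^3)$, which is (iii). □

The next lemma is the usual second moment bound for mixtures.

**Lemma 3.** *Let $P^\circ$ be a law of $(U,X,Y)$ satisfying Condition (3), and let $Q_j$ be the cubes of side $h$. Let the $\omega_j$ be independent, and suppose that $dP_\omega/dP^\circ=1+\sum_j\Delta_j(\cdot\,;\omega_j)$. Assume that $\Delta_j$ vanishes for $u\notin Q_j$, that $\int\Delta_j\,dP^\circ=0$, and that $|\Delta_j|\le\varrho_1$ and $|E_\omega\Delta_j|\le\varrho_2$. Then*

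$$1+\chi^2\big(E_\omega P_\omega^n,(P^\circ)^n\big)\le\exp\big(n\varrho_2^2+Ln^2h^d\varrho_1^4/2\big).$$

**Proof.** Let $\omega'$ be an independent copy of $\omega$. Put $Z_j=\int\Delta_j(\cdot\,;\omega_j)\Delta_j(\cdot\,;\omega_j')\,dP^\circ$ and $\pi_j=P^\circ(U\in Q_j)$. The left side equals $E(1+\sum_jZ_j)^n$. Since $1+\sum_jZ_j\ge0$, it is at most $\prod_jEe^{nZ_j}$. We have $|Z_j|\le\varrho_1^2\pi_j$, $EZ_j\le\varrho_2^2\pi_j$ and $\sum_j\pi_j^2\le Lh^d$. Hoeffding's lemma completes the proof. □

**Lemma 4.** *Under $H_0$, the constant initial estimate satisfies $|\delta|=O_p(n^{-1/2})$. If $\alpha>0$ or $f$ is known, then for any $a$ the piecewise constant initial estimate satisfies $\|\delta\|_\infty\le n^{-c}$ with probability tending to one.*

**Proof.** Let $\lambda_Q$ be the smallest eigenvalue of $\mathbb P_0\{1(U\in Q)XX^T\}$. Since $F'\ge c$ on the relevant compact interval,

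$$(b-b')^T\{G_Q(b')-G_Q(b)\}\ge c\lambda_Q|b-b'|^2\qquad(b,b'\in\Theta).$$

The minimizing property then gives $\lambda_Q|\hat b_Q-b|\le C|G_Q(b)|$ for every $b\in\Theta$. The first assertion follows from Chebyshev's inequality.

For the second, take $b$ to be the value of $a$ at the center of $Q$. By Bernstein's inequality and a union bound, with probability tending to one, every cube of side $h_1$ satisfies

$$\lambda_Q\ge ch_1^d,\qquad |G_Q(b)|\le Ch_1^d\Big[h_1^{\min(s,1)}+\{\log n/(nh_1^d)\}^{1/2}\Big].$$

Both terms in brackets decay polynomially, and $a$ varies by $O(h_1^{\min(s,1)})$ on $Q$. □

**Lemma 5.** *Assume the conclusion of Lemma 1 and $\alpha>0$, and put $\varepsilon_n=h_1^\alpha(\log n)^{1/2}$. Condition on the blocks that determine $b$ and $\hat M$. On an event of probability tending to one, the conditional moments of $S$ satisfy*

$$ES=\int\ell^T\theta+\int\theta^T(M-\Pi_hM)M^{-1}\ell+O\Big\{(h^{2\alpha}+\varepsilon_n^{J+1})\|\delta\|_2+\int|\delta|^{q+1}\Big\}, \tag{A.2}$$

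$$\mathrm{Var}\,S\le Cn^{-1}\{1+(nh^d)^{-1}\}^J. \tag{A.3}$$

*For known $f$, without Condition (4), $ES=\int\ell^T\theta+O(\int|\delta|^{q+1})$ and $\mathrm{Var}\,S\le C/n$.*

**Proof.** The eigenvalues of $M$ lie in $[c,C]$. The statement for known $f$ thus follows directly from (2.2).

For unknown $f$, note that $|M|_\alpha\le C$ on each cube of side $h_1$, because $b$ is constant there. Expand $\hat M$ in an orthonormal polynomial basis on each cube. Each coefficient is an average of variables with variance $O(1)$ and size $O(h_1^{-d/2})$. By Bernstein's inequality and a union bound, with probability tending to one,

$$\|\hat M-M\|_\infty\le Ch_1^\alpha+C\{\log n/(nh_1^d)\}^{1/2}\le C\varepsilon_n.$$

We work on this event.

Put $\bar M=\Pi_hM=EM_l$, so that $\|\bar M-M\|_\infty\le Ch^\alpha$. By independence of the blocks, $\bar w_l=Ew_l$ obeys (2.3) with $\bar M$ in place of $M_l$. Induction gives

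$$\ell-\bar M\bar w_J=(I-\bar M\hat M^{-1})^{J+1}\ell=O(\varepsilon_n^{J+1}).$$

Consequently $\bar w_J=M^{-1}\ell+O(h^\alpha+\varepsilon_n^{J+1})$, and

$$M\bar w_J-\ell=(M-\bar M)M^{-1}\ell+O(h^{2\alpha}+\varepsilon_n^{J+1}).$$

By (2.2), $ES=\int\theta^TM\bar w_J+O(\int|\delta|^{q+1})$. Since $|\theta|\le C|\delta|$, (A.2) follows.

For the variance, let $Q(u)$ be the cube of side $h$ containing $u$, and put

$$N_l(u)=1+h^{-d}\,\mathbb P_l\,1\{U\in Q(u)\},\qquad l=1,\dots,J+1.$$

These are independent across $l$, with $EN_l(u)^2\le C\{1+(nh^d)^{-1}\}$. Also $|M_l(u)|\le CN_l(u)$ and $|w_J(u)|\le C\prod_{l\le J}N_l(u)$.

Replace one observation of block $l$, with index $U$, by an independent copy with index $U'$. We claim that $S$ changes by at most

$$\frac Cn\Big\{\prod_{k\le J+1,\,k\ne l}N_k(U)+\prod_{k\le J+1,\,k\ne l}N_k(U')\Big\}.$$

For $l=J+1$ this follows from the bound on $w_J$. For $l\le J$, the matrix $M_l$ changes only on $Q(U)\cup Q(U')$, and by at most $C/(nh^d)$. By (2.3), $w_J$ changes there by at most $C(nh^d)^{-1}\prod_{k\le J,\,k\ne l}N_k$. Averaging over the last block supplies a factor of at most $h^dN_{J+1}$, which proves the claim.

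The displayed bound has second moment at most $Cn^{-2}\{1+(nh^d)^{-1}\}^J$. The Efron–Stein inequality now gives (A.3). □

**Proof of Theorem 1:**

*Upper bound.* Condition on the constant initial estimate $b$. Then $E\hat v_l=\Pi_{h_0}v$, where $v=\Gamma\delta$ and

$$\Gamma(u)=\int xx^T\int_0^1F'[x^T\{b+r\delta(u)\}]\,dr\,f(u,x)\,\nu(dx).$$

The eigenvalues of $\Gamma$ lie in $[c,C]$. We use the coercivity argument of Aronow and Lopatto (2026):

$$\|\Pi_{h_0}v\|_2\|\delta\|_2\ge\langle v,\Pi_{h_0}\delta\rangle\ge c\|\delta\|_2^2-Ch_0^s\|\delta\|_2.$$

Thus $c\|\delta\|_2-Cr_n(s)\le\|\Pi_{h_0}v\|_2\le C\|\delta\|_2$.

The covariance operator $\Sigma$ of $\hat v_l$ has norm at most $C/n$ and rank at most $Ch_0^{-d}$. Hence $ET=\|\Pi_{h_0}v\|_2^2$ and

$$\mathrm{Var}\,T=2\langle\Pi_{h_0}v,\Sigma\Pi_{h_0}v\rangle+\mathrm{tr}\,\Sigma^2\le C\|\Pi_{h_0}v\|_2^2/n+Cr_n(s)^4.$$

Chebyshev's inequality gives

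$$c\|\delta\|_2^2-O_p\{r_n(s)^2\}\le T\le C\|\delta\|_2^2+O_p\{r_n(s)^2\}. \tag{A.4}$$

Under $H_0$, Lemma 4 yields $T=O_p\{r_n(s)^2\}$. Under an alternative, $\|\delta\|_2\ge D(a)$. Letting $n\to\infty$ and then $H\to\infty$ proves the upper bound when $t=s$.

Now let $t>s$, so that the link is not exceptional and $t=\min(\alpha,d/4)$. With the choices in §2.3 and $f$ unknown, we have $h\le h_1$ and

$$h^\alpha\le Cr_n(t),\qquad \varepsilon_n^2\asymp n^{-2\alpha/(2\alpha+d)}\log n\le r_n(t),\qquad n^{-1}+n^{-2}h^{-d}\le Cr_n(t)^4.$$

The second integral in (A.2) is $O(h^\alpha\|\delta\|_2)$. Lemmas 1 and 5 therefore give

$$\big|S-\|\delta\|_2^2\big|\le Cr_n(t)\|\delta\|_2+C\|\delta\|_\infty\|\delta\|_2^2+O_p\{r_n(t)^2\}. \tag{A.5}$$

For known $f$, the same bound holds with $t=d/4$. In particular $S=O_p\{r_n(t)^2\}$ under $H_0$.

Suppose that $D(a)\ge Hr_n(t)$. On the event $\|\delta\|_2\ge Hr_n(s)$, (A.4) gives

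$$T\ge\{cH^2-O_p(1)\}r_n(s)^2.$$

On the complementary event $\|\delta\|_2$ tends to zero. The possible functions $\delta$ are equicontinuous by Condition (2), so $\|\delta\|_\infty$ also tends to zero, uniformly. Then (A.5) gives

$$S\ge\tfrac12\|\delta\|_2^2-O_p\{r_n(t)^2\}\ge\{H^2/2-O_p(1)\}r_n(t)^2.$$

Both error probabilities of the combined test thus vanish as $n\to\infty$ and then $H\to\infty$.

*Lower bound.* Fix an interior point $a^\circ$ of $\Theta$ with $a^\circ_2\ne0$. Let $\varphi$ be a nonzero smooth function with compact support in $(0,1)^d$. Choose it with $|\varphi|\le1$ and odd under the reflection $u_1\mapsto1-u_1$. Let $\varphi_h$ consist of a rescaled copy of $\varphi$, of the same height, on each cube $Q_j$ of side $h$.

For a value $t'\ge s$ specified below and a small constant $\kappa>0$, put

$$h\asymp n^{-2/(4t'+d)},\qquad\rho=\kappa h^{t'},\qquad\epsilon(u)=\rho\varphi_h(u).$$

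Then $\rho\asymp\kappa r_n(t')$ and $n^2h^d\rho^4\le C\kappa^4$, with constants free of $\kappa$.

On each cube, every perturbation below is a smooth function of $\epsilon(u)$ that vanishes at $\epsilon=0$. It is therefore smooth on $[0,1]^d$, its derivatives of order $k$ are $O(\rho h^{-k})$, and its seminorm of any order $r\le t'$ is $O(\kappa)$. So the conditions hold when $\kappa$ is small. We apply Lemma 3 with null coefficient $a^\circ$ and $\varrho_1\le C\rho$ in three ways.

*Construction I: any link, any fixed design, $t'=\max(s,d/4)$.* On $Q_j$ let $a=a^\circ+\omega_j\epsilon e_1$, with independent uniform signs $\omega_j$. Then $D(a)=\rho\|\varphi\|_2$ and $\varrho_2\le C\rho^2$. Since $t'\ge d/4$, we have $n\varrho_2^2\le C\kappa^4$.

*Construction II: an exceptional link, any fixed design, $t'=s$.* On $Q_j$ let $a(u)=\xi^{(j)}\{\epsilon(u)\}$, where the $\xi^{(j)}$ are independent copies of the curve in Lemma 2. The function $\epsilon$ integrates to zero on each cube, so (i) gives $D(a)\ge c\rho-C\rho^2$. By (ii), $\varrho_2\le C\rho^N$. Choose $N$ so large that $n\varrho_2^2\to0$.

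*Construction III: any link, unknown design, $t'=\max(s,\alpha)$.* Take $f\equiv1$ under the null. With $\eta=x^Ta^\circ$, define

$$\lambda(\epsilon,x)=\frac{2F(\eta)-F(\eta+\epsilon)-F(\eta-\epsilon)}{F(\eta+\epsilon)-F(\eta-\epsilon)}.$$

Since $F'>0$, this extends to a smooth odd function of $\epsilon$, with derivatives bounded uniformly in $x$. On $Q_j$ let

$$a=a^\circ+\omega_j\epsilon e_1,\qquad f=1+\omega_j\lambda\{\epsilon(u),x\}.$$

By oddness, $f-1$ integrates to zero on each cube, so $f$ is a density. By the choice of $\lambda$, we have $E_\omega f=1$ and $E_\omega\{fF(x^Ta)\}=F(\eta)$. Thus $\varrho_2=0$, and again $D(a)=\rho\|\varphi\|_2$.

In each construction, Lemma 3 gives $\limsup\chi^2\le\exp(C\kappa^4)-1$. The sum of the two error probabilities of any test is at least $1-\frac12(\chi^2)^{1/2}$. Letting $\kappa\to0$ shows that $r_n(t')$ is a lower bound.

Construction II settles the exceptional links, and Construction I settles the other links when $f$ is known. In the remaining case, the smaller of the values of $t'$ in Constructions I and III is $\max\{s,\min(\alpha,d/4)\}$. □

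*Remark.* Suppose instead that $\Theta$ has an interior point $a^\circ=a_1^\circ e_1$. For every link, the curve $\xi(\epsilon)=F^{-1}\{F(a_1^\circ)\pm\epsilon\}e_1$, with a uniform random sign, satisfies (i) and (ii) of Lemma 2 for small $\epsilon$. Construction II then applies. The proof of (A.4) did not use the condition on the slopes. The rate in this case is therefore $r_n(s)$.

**Proof of Theorem 2:**

(a) Use Construction II, with $\kappa$ so small that the total variation distance between the null and the mixture is eventually below $1/4$. Under the prior, $\bar a_2$ is a sum of independent contributions from the cubes. By Lemma 2(iii), its mean is

$$a_2^\circ\{1+c_1\rho^2\|\varphi\|_2^2+O(\rho^3)\}.$$

Its variance is $O(\rho^2h^d)$, which is $o(\rho^4)$ because $d>2s$. Hence $|\bar a_2-a_2^\circ|\ge2c\rho^2$ with prior probability tending to one. An estimator with error below $c\rho^2$ with probability at least $3/4$ throughout the model would give a test with total error at most $1/2+o(1)$. This contradicts the total variation bound. Finally, $\rho^2\asymp n^{-4s/(4s+d)}$.

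(b) Take $h\asymp n^{-2/(2s+2\alpha+d)}$, so that $nh^d\to0$. Put

$$\epsilon=\kappa h^s\varphi_h,\qquad\epsilon'=\kappa h^\alpha\varphi_h,\qquad\tau=\epsilon\epsilon'.$$

With $\eta=x^Ta^\circ$, write $F_\pm^0=F(\eta\pm\epsilon x_2)$ and $F_\pm^1=F\{\eta+(\tau\pm\epsilon)x_2\}$. Define

$$\lambda=-\epsilon'\,\frac{\int_0^1\big[F'\{\eta+(r\tau+\epsilon)x_2\}+F'\{\eta+(r\tau-\epsilon)x_2\}\big]\,dr}{\int_{-1}^1F'\{\eta+(\tau+r\epsilon)x_2\}\,dr}.$$

The fundamental theorem of calculus gives

$$(1+\lambda)F_+^1+(1-\lambda)F_-^1=F_+^0+F_-^0. \tag{A.6}$$

The function $\lambda$ changes sign with $\varphi_h$, so it integrates to zero in $u$ on each cube. Its derivatives of order $k$ in $u$ are $O(\kappa h^{\alpha-k})$.

With independent uniform signs $\omega_j$ and $\omega_j'$, define two priors by setting, on $Q_j$,

$$\text{prior 0:}\quad a=a^\circ+\omega_j\epsilon e_2,\qquad f=1+\omega_j'\lambda;$$

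$$\text{prior 1:}\quad a=a^\circ+(\tau+\omega_j\epsilon)e_2,\qquad f=1+\omega_j\lambda.$$

For small $\kappa$, both are supported on the model. The value of $\bar a_2$ is $a_2^\circ$ under the first and $a_2^\circ+\kappa^2h^{s+\alpha}\|\varphi\|_2^2$ under the second.

Each cube has probability $h^d$ whatever the signs. The allocation of observations to cubes thus has the same law under both mixtures, and given the allocation the cubes are independent.

Consider a cube containing $N$ observations. Let $\Lambda_\pm=\prod_{i=1}^N\{1\pm\lambda(U_i,X_i)\}$. For $k=0,1$, let $P_\pm^k$ be the Bernoulli likelihood of the responses under the success probabilities $F_\pm^k$. Take as reference measure for each observation the product of the uniform law on the cube, $\nu$ and counting measure. The two conditional densities are

$$\tfrac14(\Lambda_++\Lambda_-)(P_+^0+P_-^0)\quad\text{and}\quad\tfrac12(\Lambda_+P_+^1+\Lambda_-P_-^1).$$

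They coincide for $N\le1$ by (A.6). In general both are at least $C^{-N}$, and the second minus the first is

$$\tfrac12\sum_\pm\Lambda_\pm(P_\pm^1-P_\pm^0)+\tfrac14(\Lambda_+-\Lambda_-)(P_+^0-P_-^0).$$

Telescoping the products bounds its absolute value by $C^N\kappa^2h^{s+\alpha}$. The squared Hellinger distance on this cube is therefore at most $C^N\kappa^4h^{2(s+\alpha)}1(N\ge2)$.

Since $N$ is binomial,

$$E\{C^N1(N\ge2)\}\le\sum_{k\ge2}(Cnh^d)^k/k!=O(n^2h^{2d}).$$

Squared Hellinger distance is subadditive over independent components. Summing over the cubes bounds it, for the full mixtures, by $C\kappa^4n^2h^{d+2s+2\alpha}\le C\kappa^4$. For small $\kappa$, the reduction to testing used in (a) completes the proof.

(c) Taylor's theorem gives $\psi(a)-\psi(b)=\ell^T\theta+O(|\delta|^{q+1})$. By Lemma 4, we can fix $q$ so that $\|\delta\|_\infty^{q+1}\le n^{-1/2}$ with probability tending to one. Lemma 1 holds for this $q$. For known $f$, the assertion now follows from Lemma 5.

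For unknown $f$, fix $J$ so that $\varepsilon_n^{J+1}\le n^{-1/2}$. The assumptions imply $\alpha>s$, and hence $h^{2\alpha}\le h^{s+\alpha}\le Cn^{-1/2}$. The remainder in (A.2) is therefore $O(n^{-1/2})$. Since $nh^d\asymp1$, (A.3) gives variance $O(1/n)$.

It remains to bound the second integral in (A.2). On each cube of side $h_1$, the functions $b$ and $\ell$ are constant. The entries of $W=\theta(M^{-1}\ell)^T$ thus have bounded seminorm of order $s$ there. Because $\Pi_h$ is an orthogonal projection,

$$\int\theta^T(M-\Pi_hM)M^{-1}\ell=\sum_{j,k}\int(W_{jk}-\Pi_hW_{jk})(M_{jk}-\Pi_hM_{jk})=O(h^{s+\alpha})=O(n^{-1/2}).$$

Chebyshev's inequality completes the proof. □

## References

Aronow, P.M. and Lopatto, P. (2026), "Adaptive confidence sets for binary regression without design smoothness," arXiv:2608.01309.

Baraud, Y. (2002), "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, **8**, 577–606.

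Bickel, P.J. and Ritov, Y. (1988), "Estimating integrated squared density derivatives: Sharp best order of convergence estimates," *Sankhyā A*, **50**, 381–393.

Birgé, L. and Massart, P. (1995), "Estimation of integral functionals of a density," *The Annals of Statistics*, **23**, 11–29.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024), "A Neyman-orthogonalization approach to the incidental parameter problem," preprint.

Cai, Z., Fan, J. and Li, R. (2000), "Efficient estimation and inferences for varying-coefficient models," *Journal of the American Statistical Association*, **95**, 888–902.

Chen, J. (1995), "Optimal rate of convergence for finite mixture models," *The Annals of Statistics*, **23**, 221–233.

Chesher, A. (1984), "Testing for neglected heterogeneity," *Econometrica*, **52**, 865–872.

Cox, D.R. (1983), "Some remarks on overdispersion," *Biometrika*, **70**, 269–274.

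Do, D., Do, L. and Nguyen, X. (2022), "Strong identifiability and parameter learning in regression with heterogeneous response," arXiv:2212.04091.

Fan, J., Zhang, C. and Zhang, J. (2001), "Generalized likelihood ratio statistics and Wilks phenomenon," *The Annals of Statistics*, **29**, 153–193.

Guerre, E. and Lavergne, P. (2002), "Optimal minimax rates for nonparametric specification testing in regression models," *Econometric Theory*, **18**, 1139–1171.

Hastie, T.J. and Tibshirani, R.J. (1993), "Varying-coefficient models," *Journal of the Royal Statistical Society, Series B*, **55**, 757–796.

Ingster, Yu.I. (1993), "Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III," *Mathematical Methods of Statistics*, **2**.

Ingster, Yu.I. and Sapatinas, T. (2009), "Minimax goodness-of-fit testing in multivariate nonparametric regression," *Mathematical Methods of Statistics*, **18**, 241–269.

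Mackey, L., Syrgkanis, V. and Zadik, I. (2018), "Orthogonal machine learning: Power and limitations," *Proceedings of the 35th International Conference on Machine Learning*.

McCullagh, P. (1996), "Möbius transformation and Cauchy parameter estimation," *The Annals of Statistics*, **24**, 787–808.

McFadden, D. and Train, K. (2000), "Mixed MNL models for discrete response," *Journal of Applied Econometrics*, **15**, 447–470.

Mukherjee, R. and Sen, S. (2018), "Optimal adaptive inference in random design binary regression," *Bernoulli*, **24**, 699–739.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008), "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, **2**, 335–421.

Robins, J. and Ritov, Y. (1997), "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, **16**, 285–319.

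Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009), "Semiparametric minimax rates," *Electronic Journal of Statistics*, **3**, 1305–1321.

Waterman, R.P. and Lindsay, B.G. (1996), "Projected score methods for approximating conditional scores," *Biometrika*, **83**, 1–13.

Yatchew, A. and Griliches, Z. (1985), "Specification error in probit models," *The Review of Economics and Statistics*, **67**, 134–139.
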